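# Exact Detection Power for Weak Optical Correlations on Large Uncalibrated Arrays, with and without Quantum Memory

Claude

*Autonomous unpublished manuscript*

**Abstract.** Nötzel and Munar-Vallespir showed that a photonic chip matched to the wavefront detects correlated thermal light better than heterodyne detection by a factor of order $1/E$, where $E$ is the mean photon number per detector. We determine what remains when the wavefront is unknown. We fix $E$, let the correlation become weak, and then let the number $K$ of detectors grow. A receiver measures $T$ snapshots at a time, arbitrarily and adaptively, and passes only classical data between blocks.

Let $\lambda$ be the number of snapshots in units of the heterodyne detection threshold, $\kappa=1+1/E$, and $\psi(x)=-x-\ln(1-x)$. The optimal error trade-off is that of two unit-variance Gaussians at squared distance $\psi(\lambda)$ for heterodyne detection, $\kappa\psi(\lambda)$ if $T/K\to0$, and $\psi(\kappa\lambda)$ if $T/K\to\infty$. At fixed error probabilities and small $E$, the saving in snapshots is therefore of order $E^{-1/2}$ without memory and $1/E$ with it. If $T/K\to\tau$, the threshold for vanishing errors lies below the heterodyne threshold exactly when $\tau>0$. It does so by the factor $\min\{\kappa,1+\sqrt{\kappa\tau}\}$, up to absolute constants.

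## I. Introduction

Deciding whether the light at $K$ detectors has a common component is the first step in locating an emitter or calibrating an interferometer. Nötzel and Munar-Vallespir [1] treated this as a quantum test between independent thermal modes and one thermal source split evenly among the detectors. Their chip focuses the source into one output, so it must know the phase and amplitude of the source at every detector. They name phase and intensity differences as an open direction.

We take these quantities to be unknown. One snapshot of the array is either in the product state $\sigma=\rho_E^{\otimes K}$, with $\rho_E$ thermal of mean photon number $E$, or in the state

$$\rho_u=\int|\beta\rangle\langle\beta|\;\mathcal{CN}(0,\Gamma_u)(d\beta),\qquad \Gamma_u=EI+\theta H_u,\qquad H_u=uu^\dagger-I/K .$$

Here $|\beta\rangle$ is a $K$-mode coherent state and $\mathcal{CN}$ denotes the circular complex normal law. The unit vector $u\in\mathbb C^K$ is the wavefront, and $0<\theta\le KE$ is the strength of the correlation. Both hypotheses have the same total energy. The model of [1] is $\theta=KE$ with $u=K^{-1/2}(1,\dots,1)$.

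We study $\theta\to0$. For known $u$, the quantum and heterodyne relative entropies are, to leading order, $\theta^2\operatorname{tr}H_u^2/(2E(1+E))$ and $\theta^2\operatorname{tr}H_u^2/(2(1+E)^2)$. A matched chip with photon counting attains the former. The advantage of [1] thus reappears as the factor $\kappa=1+1/E$.

For unknown $u$, heterodyne data follow a spiked covariance model, whose phase transition [2] and power envelope [3] are known. On the quantum side, gaps between single-copy and joint measurements are known for state certification [4], for learning bosonic Gaussian states [5], [6], and for the Fisher information of telescope arrays [7]. Closest in method is the trade-off of Chen, Li and Liu for tomography with $t$-copy measurements [8]. From it we take the linearization of a block, the use of Keyl's measurement [9], and the idea behind (13) below. These quantum results bound orders of growth or Fisher information. To our knowledge they give neither the location of a detection threshold nor the optimal power of an adaptive receiver.

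We obtain the optimal power exactly for short and for long memories, and we bracket it in between. The main step shows that, below threshold, no adaptive strategy can move the posterior of $u$ far from a Gaussian law whose covariance obeys an explicit recursion. The recursion resembles stochastic localization [10]. We control it by a barrier in the spirit of [11] and by Yau's relative entropy method [12].

## II. Problem Statement

Fix $E>0$, $\lambda>0$ and a false-alarm level $\alpha\in(0,1)$. The receiver is given

$$n=\lfloor\lambda K(1+E)^2/\theta^2\rfloor$$

independent snapshots with the same unknown $u$.

A *$T$-receiver* measures $m=\lfloor n/T\rfloor$ blocks of $T$ snapshots in turn. Each measurement is an arbitrary POVM on the $KT$ modes of the block and may depend on all earlier outcomes. No quantum system is kept between blocks. The case $T=1$ contains every reconfigurable chip acting on single snapshots, with any ancillas, nonlinearities and detectors.

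Let $\mathcal P_T$ be the supremum, over $T$-receivers with false-alarm probability at most $\alpha$, of the smallest detection probability over $u$. Define $\mathcal P_{\rm Ht}$ likewise for heterodyne detection with classical post-processing, and $\mathcal P_Q$ for one arbitrary measurement on all $n$ snapshots.

A receiver may apply a single Haar-random interferometer to all snapshots, or rotate its heterodyne data. We may therefore replace the worst $u$ by a uniformly random one. We write $P_1$ for the resulting law of the record and $P_0$ for its law under $\sigma$.

**All limits take $\theta\to0$ first and then $K\to\infty$, with $T=T(K)$.** An equality of limits means that the iterated upper and lower limits agree. Logarithms are natural.

## III. Results

Let $\psi(x)=-x-\ln(1-x)$ for $0\le x<1$, and $\psi(x)=\infty$ for $x\ge1$. With $\Phi$ the standard normal distribution function, put

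$$\Pi(v)=\Phi\big(\Phi^{-1}(\alpha)+\sqrt v\big),\qquad \Pi(\infty)=1 .$$

This is the optimal power for testing $N(0,1)$ against $N(\sqrt v,1)$.

**Theorem 1.** In the limit of Section II,

$$\begin{aligned}
\mathcal P_{\rm Ht}&\to\Pi(\psi(\lambda)),\\
\mathcal P_T&\to\Pi(\kappa\psi(\lambda)) &&\text{if } T/K\to0,\\
\mathcal P_T,\ \mathcal P_Q&\to\Pi(\psi(\kappa\lambda)) &&\text{if } T/K\to\infty .
\end{aligned}$$

The first line is the classical envelope, which we rederive for comparison. The other two are the cases $G=1$ and $G=\kappa$ of

$$v_G(\lambda)=\frac{\kappa}{G}\,\psi(G\lambda),$$

which increases with $G$.

**Theorem 2.** In the same limit, let $T/K\to\tau\in(0,\infty)$ and $G_*=\min\{\kappa,1+\sqrt{\kappa\tau}\}$. There are $G_\pm$, depending only on $E$ and $\tau$, such that

$$\Pi(v_{G_-}(\lambda))\le\liminf\mathcal P_T\le\limsup\mathcal P_T\le\Pi(v_{G_+}(\lambda)).$$

They satisfy $G_->1$, $G_-\ge G_*/16$ and $G_+\le c\,G_*$, with $c$ an absolute constant.

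To reach a prescribed power $\Pi(v)$, the three classes in Theorem 1 need

$$\lambda=\psi^{-1}(v),\qquad \lambda=\psi^{-1}(v/\kappa),\qquad \lambda=\psi^{-1}(v)/\kappa .$$

For small $E$ the middle value is about $\sqrt{2vE}$. So at fixed errors, a receiver without memory keeps the square root of the advantage.

If instead the errors are made small at fixed $E$, then $v\to\infty$ and the first two values both tend to $1$. No receiver with $T=o(K)$ then improves on heterodyne detection. By Theorem 2, memory proportional to the array size is necessary and sufficient for any such improvement. For small $E$, a fixed fraction of the factor $\kappa$ is recovered when $T$ is of order $K/E$, and not before.

## IV. Proofs and calculations

Subsection A reduces the problem to a matrix process and states three lemmas. Subsections B to E deduce the theorems. The lemmas are proved in Subsection F.

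### A. Reduction to a matrix process

For $K\times K$ matrices write $\langle A\rangle=\operatorname{tr}A/K$, and let $\|\cdot\|$ and $\|\cdot\|_F$ be the operator and Frobenius norms. Put

$$\epsilon=\frac{\theta\sqrt T}{1+E},\qquad h=\frac{\epsilon^2}{K},$$

so that $mh\le\lambda$ and $mh\to\lambda$.

Constants in $O_K(\cdot)$ may depend on $K$, $T$ and the fixed parameters, but not on the measurements. Since $\theta\to0$ first, it suffices to treat sequences $K\to\infty$ along which $\theta$ is so small that every term $O_K(\epsilon^{1/2})$ tends to zero. The symbols $O$ and $o$ refer to such sequences, and they are uniform in the measurements.

On one block let $\sigma_T=\sigma^{\otimes T}$ and $\hat n(Z)=\sum_{t\le T}\sum_{i,k}Z_{ik}\hat a_{i,t}^\dagger\hat a_{k,t}$. Wick's theorem gives

$$\operatorname{tr}\big(\sigma_T\,\hat n(Z)^\dagger\hat n(Z)\big)=(TE)^2|\operatorname{tr}Z|^2+TE(1+E)\|Z\|_F^2 .\tag{1}$$

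We have $\rho_u^{\otimes T}=\sigma_T\hat L_u$, where

$$\hat L_u=\det\Big(\frac{I+\Gamma_u}{1+E}\Big)^{-T}\exp\hat n\Big(\ln\frac{(1+E)\Gamma_u}{E(I+\Gamma_u)}\Big)$$

commutes with $\sigma_T$. Since $\operatorname{tr}H_u=0$,

$$\hat L_u=1+\frac{\theta}{E(1+E)}\hat n(H_u)+\epsilon^2\hat r_u,\qquad |\hat r_u|\le O_K(1)\,(1+\hat n(I))^2e^{O_K(\epsilon)\hat n(I)} .\tag{2}$$

For a POVM $\mathsf M$ on the block, define states $\omega_x$ by $\sigma_T^{1/2}\mathsf M(dx)\sigma_T^{1/2}=\omega_xP_0(dx)$. Then $\mathbb E_0\omega_x=\sigma_T$. Define $\gamma_x\ge0$ and $Y$ by

$$\operatorname{tr}(Z\gamma_x)=\operatorname{tr}(\omega_x\hat n(Z)),\qquad Y=\frac{\gamma_x-TE\,I}{E\sqrt T}.$$

Then $\mathbb E_0Y=0$, and the likelihood ratio of the outcome is

$$L_u=\operatorname{tr}(\omega_x\hat L_u)=1+\epsilon\operatorname{tr}(H_uY)+\epsilon^2r_u .\tag{3}$$

By (2) and Jensen's inequality, each fixed moment of $\|Y\|$ and of $\sup_u|r_u|$ is $O_K(1)$ for small $\epsilon$.

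**Lemma 1.** For every measurement, every $Z$, and all $A,A'\ge0$,

$$\mathbb E_0|\operatorname{tr}ZY|^2\le\kappa\|Z\|_F^2,\qquad \mathbb E_0\operatorname{tr}(AYA'Y)\le\kappa\operatorname{tr}A\operatorname{tr}A' .\tag{4}$$

If $T\le\tau K$ and $K\ge K_0(E,\tau)$, then with $a=12\sqrt{\kappa\tau}$ also

$$\mathbb E_0\operatorname{tr}(AYA'Y)\le K^2\langle A\rangle\big(\langle A'\rangle+a\langle A'^3\rangle^{1/3}\big).\tag{5}$$

Now fix a receiver. Let $\mathcal F_j$ be its record after $j$ blocks, and let $Y_j$ be the matrix of block $j$. Put $\tilde Y_j=Y_j\mathbf 1\{\|Y_j\|\le\epsilon^{-1/2}\}$ and

$$X_0=I,\qquad X_{j+1}=X_j+\frac{\epsilon}{K}X_j\tilde Y_{j+1}X_j .$$

Given a constant $B\ge1$, we run this recursion until $J=\min(\{j:\|X_j\|>B\}\cup\{m\})$. The steps have size $O_K(\epsilon^{1/2})$ and preserve positive definiteness. The truncation changes the expectations below only by $O_K(\epsilon^3)$.

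In formulas concerning step $j$, we write $Y$ for $Y_{j+1}$ and condition $\mathbb E_0$ on $\mathcal F_j$.

**Lemma 2.** (i) Let $G\lambda<1$. Suppose that for every fixed $B$, whenever $\|X_j\|\le B$,

$$K^{-2}\,\mathbb E_0\operatorname{tr}(X_j^2YX_j^2Y)\le G\langle X_j^2\rangle^2+o(1).\tag{6}$$

Then for some $B=B(E,G,\lambda)$ we have $P_0(J=m)\to1$ and, uniformly in $j$ and in $P_0$-probability,

$$\langle(X_j-I)^2\rangle\le\frac{Gjh}{1-Gjh}+o(1).\tag{7}$$

Equality in (6) gives equality in (7).

(ii) There is an absolute $c_0>0$ with the following property. If (5) holds and $\lambda\le c_0/(1+a)$, then the conclusion of (i) holds with $B=4$ and with $256(1+a)jh+o(1)$ on the right of (7).

**Lemma 3.** Suppose that $P_0(J=m)\to1$ for some fixed $B$. Let $0<v<\infty$ and

$$\mathcal V=\frac hK\sum_{j<J}\mathbb E_0\big(\operatorname{tr}((X_j-I)Y)\big)^2 .$$

If $\mathcal V\le v+o(1)$ in $P_0$-probability, then every level-$\alpha$ test on the record has power at most $\Pi(v)+o(1)$. If $\mathcal V\to v$, then the log-likelihood ratio converges under $P_1$ to $N(v/2,v)$, and the optimal power tends to $\Pi(v)$.

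We will repeatedly use

$$\int_0^\lambda\frac{Gs}{1-Gs}\,ds=\frac{\psi(G\lambda)}{G}.\tag{8}$$

For achievability with $G\lambda\ge1$, we use only a part $\lambda'<1/G$ of the data and let $\lambda'\uparrow1/G$.

### B. Heterodyne detection

Here $T=1$ and $\omega_x=|\beta\rangle\langle\beta|$ with $\beta\sim\mathcal{CN}(0,EI)$. Hence $Y=zz^\dagger-I$ with $z\sim\mathcal{CN}(0,I)$. For Hermitian $A$ and $Z$,

$$\mathbb E_0\operatorname{tr}(AYAY)=(\operatorname{tr}A)^2,\qquad \mathbb E_0(\operatorname{tr}ZY)^2=\|Z\|_F^2 .$$

So (6) holds with equality and $G=1$. For $\lambda<1$, Lemma 2 and (8) give $\mathcal V\to\psi(\lambda)$. Lemma 3 yields the first line of Theorem 1.

### C. Upper bounds for all $T$-receivers

By (4), $\mathcal V\le\kappa h\sum_j\langle(X_j-I)^2\rangle$. Lemmas 2(i) and 3, together with (8), therefore give

$$\limsup\mathcal P_T\le\Pi(v_G(\lambda))$$

whenever (6) holds for all receivers.

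By (4), this is always the case with $G=\kappa$. If $T/K\to0$, then (5) eventually holds for each $a>0$. The left side of (6) is then at most $\langle X_j^2\rangle^2+aB^4$, so $G=1$ is admissible. This proves the upper bounds on $\mathcal P_T$ in Theorem 1.

If $T/K\to\tau\in(0,\infty)$, use (5) with $a=12\sqrt{2\kappa\tau}$ and set $G'=(1+a)\max\{256,1/c_0\}$. If $G'\lambda<1$, Lemma 2(ii) gives

$$\mathcal V\le128\kappa(1+a)\lambda^2+o(1)\le v_{G'}(\lambda)+o(1),$$

because $\psi(x)\ge x^2/2$. If $G'\lambda\ge1$, there is nothing to prove. The upper bound of Theorem 2 follows with $G_+=\min\{\kappa,G'\}$.

### D. A receiver for the lower bounds

We use Howe duality [13]. The Fock space over $\mathbb C^q\otimes\mathbb C^T$ decomposes under $U(q)\times U(T)$ as $\bigoplus_\ell V_\ell^q\otimes V_\ell^T$. The sum runs over Young diagrams with at most $\min\{q,T\}$ rows. The thermal state is a scalar on each summand. The weights of $V_\ell^q$ lie in the convex hull of the permutations of $\ell$.

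*a) Keyl's measurement.* Take $q=K$ and let $|\ell\rangle$ be the highest weight vector. Keyl's POVM is

$$\mathsf M(\ell,dU)=\dim V_\ell^K\;U|\ell\rangle\langle\ell|U^\dagger\otimes I\;dU .$$

Under $P_0$, the unitary $U$ is Haar distributed and independent of $\ell$, and $\gamma=U\operatorname{diag}(\ell)U^\dagger$. Denote the corresponding matrix $Y$ by $Y^\circ$, and put

$$G_K=\frac{\mathbb E_0\|Y^\circ\|_F^2}{K^2}=\frac{\mathbb E_0\sum_{i\le K}(\ell_i-TE)^2}{TE^2K^2}.$$

By (4), $G_K\le\kappa$. Let $t=T/K$. We claim that

$$G_K\ge\kappa\Big(1-\sqrt{\kappa/(3t)}\Big),\qquad G_K\ge1,\qquad (G_K-1)(G_K+t)\ge\frac{t}{8E}.\tag{9}$$

With $e_{ik}$ the matrix units, the Casimir operator $\sum_{i,k}\hat n(e_{ik})\hat n(e_{ki})$ equals $\sum_i\ell_i(\ell_i+K+1-2i)$ on the summand $\ell$. Its mean is given by (1). Using $\mathbb E_0|\ell|=KTE$, we obtain

$$TE^2K^2G_K+\mathbb E_0\sum_i(K+1-2i)\ell_i=TE(1+E)K^2 .\tag{10}$$

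The coefficients $K+1-2i$ sum to zero, and their squares sum to at most $K^3/3$. Cauchy–Schwarz gives $\kappa-G_K\le E^{-1}\sqrt{G_K/(3t)}$, which implies the first claim.

Next put $S=\sum_i(2i-1)\ell_i$ and $R=\sum_i\ell_i^2$. By (10) and the definition of $G_K$,

$$\mathbb E_0S=TE^2K^2(G_K-1),\qquad \mathbb E_0R=TE^2K^2(G_K+t).\tag{11}$$

In particular $G_K\ge1$. For a nonempty diagram, the first $k=\lfloor|\ell|^2/(4R)\rfloor$ rows hold at most $\sqrt{kR}\le|\ell|/2$ boxes. Hence $S\ge(2k+1)|\ell|/2\ge|\ell|^3/(8R)$. Hölder's inequality now gives $(KTE)^3\le8\,\mathbb E_0R\;\mathbb E_0S$, which is the last claim in (9).

Unitary invariance gives $\mathbb E_0\,Y^\circ\otimes Y^\circ=c_1\,\mathrm{SWAP}+c_2I$. Here $c_1K^2+c_2K=G_KK^2$ and, by (4), $0\le c_1K+c_2K^2\le\kappa K$. For $A\ge0$ of bounded norm it follows that

$$\mathbb E_0\operatorname{tr}(AY^\circ AY^\circ)=G_K(\operatorname{tr}A)^2+O(1).\tag{12}$$

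Finally, every measurement satisfies

$$\mathbb E_0\|Y\|_F^2\le G_KK^2 .\tag{13}$$

Indeed, the eigenvalues of $\gamma_x$ are the mean photon numbers, in the state $\omega_x$, of its $K$ eigenmodes summed over the block. On the summand $\ell$, the vector of these photon numbers is a weight. It is therefore no farther from $(TE,\dots,TE)$ than $\ell$ is. Jensen's inequality and averaging over $x$ give (13).

*b) Adding a weak measurement.* At step $j<J$ put $Z=X_j-I$ and $\varsigma^2=T\sqrt K$. The receiver first applies the Kraus operators

$$(2\pi\varsigma^2)^{-1/4}\exp\big(-(\xi-\hat n(Z))^2/(4\varsigma^2)\big),\qquad\xi\in\mathbb R,$$

and then Keyl's measurement. Discarding part of the outcome replaces $Y$ by its conditional expectation under $P_0$. We use this twice.

Suppose only $\xi$ is kept. It is the value of $\hat n(Z)$ plus independent noise of variance $\varsigma^2$. The conditional mean of $\hat n(Z)$ given $\xi$ therefore has variance at least $TE(1+E)\|Z\|_F^2-\varsigma^2$. Together with (4), this gives

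$$\mathbb E_0(\operatorname{tr}ZY)^2=\kappa\|Z\|_F^2+O(\sqrt K).\tag{14}$$

Suppose instead that only $(\ell,U)$ is kept. The first stage then acts as the random interferometer $e^{i\phi Z}$ with $\phi\sim N(0,1/(4\varsigma^2))$. The conditional expectation of $Y$ is $Y'=\mathbb E_\phi\,e^{i\phi Z}Y^\circ e^{-i\phi Z}$, and

$$\|Y'-Y^\circ\|_F\le BK^{-1/4}\|Y^\circ\|_F .$$

By (13),

$$\mathbb E_0\|Y-Y'\|_F^2=\mathbb E_0\|Y\|_F^2-\mathbb E_0\|Y'\|_F^2=o(K^2).$$

Hence $\mathbb E_0\|Y-Y^\circ\|_F^2=o(K^2)$. Since $\operatorname{tr}(AYAY)=\|A^{1/2}YA^{1/2}\|_F^2$, equation (12) holds for $Y$ with error $o(K^2)$.

*c) The resulting power.* Pass to a subsequence on which $G_K\to G$. Then (6) holds with equality. For $G\lambda<1$, Lemma 2, (14) and (8) give $\mathcal V\to v_G(\lambda)$. By Lemma 3 the receiver attains $\Pi(v_G(\lambda))$.

By (9), $G\ge1$ always, and $G=\kappa$ if $T/K\to\infty$. This completes Theorem 1 for $\mathcal P_T$.

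If $T/K\to\tau\in(0,\infty)$, then $G\ge G_-$, where $G_->1$ solves $(G_--1)(G_-+\tau)=\tau/(8E)$. This equation implies $G_-^2+\tau G_-\ge\kappa\tau/8$. So $G_-\ge\sqrt{\kappa\tau}/4$ or $G_-\ge\kappa/16$. In both cases $G_-\ge G_*/16$, and Theorem 2 is proved.

### E. Unrestricted measurements

Only the upper bound on $\mathcal P_Q$ for $\kappa\lambda<1$ remains. Put $v=\psi(\kappa\lambda)$.

The states $\int\rho_u^{\otimes n}du$ and $\sigma^{\otimes n}$ commute. The outcome of a measurement in a common eigenbasis can therefore simulate any receiver. Let $L_*$ be its likelihood ratio. By (1) and (2) with $T=1$,

$$\operatorname{tr}(\sigma\hat L_u\hat L_{u'})=1+\frac{\theta^2}{E(1+E)}\Big(|u^\dagger u'|^2-\frac1K\Big)+O_K(\theta^3).$$

For independent uniform $u,u'$ we have $\mathbb E(K|u^\dagger u'|^2)^p\le p!$. Hence

$$\mathbb E_0L_*^2=\mathbb E\exp\big(\kappa\lambda(K|u^\dagger u'|^2-1)\big)+o(1)\le\frac{e^{-\kappa\lambda}}{1-\kappa\lambda}+o(1)=e^v+o(1).$$

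Let $L$ be the likelihood ratio of the receiver of Subsection D with $T=K^2$. Lemma 3 and Fatou's lemma give $\liminf\mathbb E_0L^2=\liminf\mathbb E_1L\ge e^v$.

In the simulation, $L$ is the conditional expectation of $L_*$ given the record. So $\mathbb E_0(L_*-L)^2\to0$. For any test based on the eigenbasis outcome, its conditional expectation given the record is then a test of the same level whose power differs by $o(1)$. Thus $\mathcal P_Q\to\Pi(v)$. ∎

### F. Proofs of Lemmas 1, 2 and 3

**Proof of Lemma 1.** Apply $|\operatorname{tr}\omega_x\hat O|^2\le\operatorname{tr}\omega_x\hat O^\dagger\hat O$ to $\hat O=\hat n(Z)-TE\operatorname{tr}Z$. Averaging and using (1) gives the first inequality in (4). The second follows by expanding $A$ and $A'$ in eigenvectors and applying the first to rank-one $Z$.

For (5), first let $A'=Q$ be a projector of rank $q=yK$. Apply Howe duality to the $qT$ modes in its range, and let $\hat\ell_1$ be the observable giving the first row length.

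By the RSK correspondence, $\hat\ell_1$ is distributed under $\sigma_T$ as the last-passage time through a $q\times T$ array of independent geometric weights of mean $E$. Johansson [14, Theorem 1.1] shows that the mean passage time through a $kq\times kT$ array, divided by $k$, tends to $E(q+T)+2\sqrt{E(1+E)qT}$. By superadditivity this number bounds $\mathbb E\ell_1$.

Resampling a weight lowers the passage time only if that weight lies on a fixed optimal path, and then by at most its value. The Efron–Stein inequality therefore gives

$$\operatorname{Var}\ell_1\le(q+T)\,\mathbb E(\text{largest weight})^2=O(K\ln^2K).$$

For each unit vector $e$ in the range of $Q$ we have $\hat n(ee^\dagger)\le\hat\ell_1$. So $\|Q\gamma_xQ\|\le\operatorname{tr}(\omega_x\hat\ell_1)$. The right side has mean $\mathbb E\ell_1$ and variance at most $\operatorname{Var}\ell_1$. Also

$$\operatorname{tr}(A\gamma Q\gamma)\le\operatorname{tr}(A\gamma)\,\|\gamma^{1/2}Q\gamma^{1/2}\|=\operatorname{tr}(A\gamma)\,\|Q\gamma Q\| .$$

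Centering $\gamma$ subtracts $(TE)^2\operatorname{tr}(AQ)\ge0$ from the mean of the left side. Using (4) to bound the variance of $\operatorname{tr}(A\gamma)$, we get

$$\begin{aligned}
\mathbb E_0\operatorname{tr}(AYQY)&\le\frac{\operatorname{tr}A}{TE^2}\Big(TE\,\mathbb E\ell_1+\sqrt{TE(1+E)\operatorname{Var}\ell_1}\Big)\\
&\le K\operatorname{tr}A\,\big(y+2\sqrt{\kappa\tau y}+4\tau\big)
\end{aligned}$$

for $K\ge K_0$. By (4), the last bracket may also be replaced by $\kappa y$. Since $\min\{\kappa y,4\tau\}\le2\sqrt{\kappa\tau y}$, it may be replaced by $y+4\sqrt{\kappa\tau y}$.

For general $A'$ write $A'=\int_0^\infty\mathbf 1\{A'>s\}\,ds$. These projectors have relative rank $y(s)\le\min\{1,\langle A'^3\rangle/s^3\}$. Thus $\int y\,ds=\langle A'\rangle$ and $\int\sqrt y\,ds\le3\langle A'^3\rangle^{1/3}$, which proves (5). ∎

**Proof of Lemma 2.** Write $\mu_p=\langle X_j^p\rangle$. We have $\mathbb E_0\operatorname{tr}(AYA'Y)\le K^2\langle A\rangle\varphi(A')$, where

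- $\varphi(A')=\kappa\langle A'\rangle$ in case (i), and
- $\varphi(A')=\langle A'\rangle+a\langle A'^3\rangle^{1/3}$ in case (ii).

The first-order part of the increment of $\mu_p$ has mean zero. The second-order part has mean

$$\frac{hp}{2K^2}\sum_{\substack{i,k\ge2\\ i+k=p+2}}\mathbb E_0\operatorname{tr}(X_j^iYX_j^kY)\le hp\sum_{\substack{2\le i\le k\\ i+k=p+2}}\mu_k\,\varphi(X_j^i).\tag{15}$$

*The barrier.* For a rate $\zeta$ chosen below, put $w=\frac12e^{-\zeta jh}$ and

$$\Psi=\sum_{p\ge3}p^6w^{p-2}\mu_p,\qquad \Psi^+=\sum_{p\ge3}p^7w^{p-2}\mu_p,\qquad \Omega=\sum_{i\ge2}w^{i-2}\varphi(X_j^i).$$

Let $b$ be the initial value of $\Psi$ plus one. This is an absolute constant.

On $[0,1)$ we have $\sum_{p\ge3}p^kx^p\asymp x^3(1-x)^{-k-1}$. So $\Psi\le b$ implies

$$(1-w\|X_j\|)^{-1}=O(K^{1/7}),\qquad\Psi^+=O(K^{1/7}).\tag{16}$$

In particular, the next step stays in a compact region where $\Psi$ is smooth, and Taylor's theorem applies with mean error $O_K(\epsilon^3)$.

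For $p\ge3$, the indices in (15) satisfy $k\ge3$, $p\le2k$ and $w^{p-2}=w^{i-2}w^{k-2}$. Moreover $p-2\ge p/3$. The mean increment of $\Psi$ is therefore at most

$$h\,(2^7\Omega-\zeta/3)\,\Psi^++O_K(\epsilon^3).$$

This is at most $O_K(\epsilon^3)$ as long as $\zeta\ge384\,\Omega$.

In case (i), let $M=2/(1-G\lambda)$. While $\Psi\le b$ and $\mu_2\le M$, we have $\Omega\le\kappa(M+b)$. Take $\zeta=384\kappa(M+b)$ and $B=2e^{\zeta\lambda}$.

In case (ii), use $\mu_{3i}\le\Psi(3i)^{-6}w^{2-3i}$ and $\mu_2\le w^{-2}$. While $\Psi\le b$ and $w\ge1/4$,

$$\Omega\le\mu_2+\Psi+a\Psi^{1/3}w^{-4/3}\le c_3(1+a)$$

with $c_3$ absolute. Take $\zeta=384c_3(1+a)$ and $c_0=\ln2/(384c_3)$. Then $w\ge1/4$ throughout, and we may take $B=4$.

Stop the process when $\Psi>b$ or, in case (i), when $\mu_2>M$. Up to and including that time, $\|X_j\|<1/w\le B$.

The linear part of the increment of $\Psi$ is $\epsilon K^{-2}\operatorname{tr}(ZY)$ with $Z=\sum_{p\ge3}p^7w^{p-2}X_j^{p+1}$. Here $\|Z\|_F\le\operatorname{tr}Z\le KB\Psi^+$. By (4) and (16), the martingale part of $\Psi$ has total variance $O(K^{-5/7})+O_K(\epsilon)$. Doob's inequality shows that the probability of stopping because $\Psi>b$ tends to zero.

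*The first two moments.* By (4), the martingale parts of $\mu_1$ and $\mu_2$ have total variance $O(K^{-2})+O_K(\epsilon)$. So, uniformly up to the stopping time and in probability,

$$\langle X_j\rangle=1+o(1),\qquad\langle X_j^2\rangle=1+\frac{h}{K^2}\sum_{i<j}\mathbb E_0\big[\operatorname{tr}(X_i^2Y_{i+1}X_i^2Y_{i+1})\,\big|\,\mathcal F_i\big]+o(1).$$

In case (i), compare with the equation $y'=Gy^2$, $y(0)=1$. Gronwall's inequality gives $\mu_2\le(1-Gjh)^{-1}+o(1)$, with equality if (6) is an equality. Thus $\mu_2$ stays below $M$, and with probability tending to one the process is never stopped.

In case (ii), (5) and $\|X_i\|\le4$ bound each summand by $256(1+a)K^2$. In both cases the claim follows from $\langle(X_j-I)^2\rangle=\mu_2-1+o(1)$. ∎

**Proof of Lemma 3.** Under $P_1$ write $u=g/|g|$ with $g\sim\mathcal{CN}(0,I/K)$. The radius $|g|$ is independent of $u$ and of the record.

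Let $\pi_j$ be the posterior law of $g$. Define

$$C_j=X_j/K,\qquad \nu_j=\mathcal{CN}(0,C_j),\qquad D_j=D(\pi_j\|\nu_j).$$

Then $D_0=0$. Let $\bar L=\int L_u\,d\pi_j$ be the likelihood ratio of the next outcome given the past, and put $I_j=\mathbb E_0\bar L\ln\bar L\ge0$.

*Step 1: an entropy inequality.* We show that for $j<J$,

$$\mathbb E_1[D_{j+1}\mid\mathcal F_j]+I_j\le D_j+c_4h(1+D_j),\tag{17}$$

where $c_4$ depends only on $E$ and $B$. By Bayes' rule, the left side equals

$$D_j+\int\mathbb E_0\Big[L_u\Big(\ln L_u-\ln\frac{d\nu_{j+1}}{d\nu_j}(g)\Big)\Big]\,\pi_j(dg).\tag{18}$$

Write $C=C_j$. The recursion for $X_j$ gives exactly

$$\ln\frac{d\nu_{j+1}}{d\nu_j}(g)=\epsilon\,g^\dagger\tilde Y(I+\epsilon C\tilde Y)^{-1}g-\ln\det(I+\epsilon C\tilde Y).$$

Put $\chi_g=g^\dagger Yg-\operatorname{tr}CY$ and

$$F(g)=\mathbb E_0\big[\chi_g^2-2g^\dagger YCYg+\operatorname{tr}(CYCY)\big].$$

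Expand to second order using (3). The integrand in (18) becomes

$$\frac{\epsilon^2}{2}\Big(\mathbb E_0\big(\operatorname{tr}((H_u-gg^\dagger+C)Y)\big)^2-F(g)\Big)+O_K(\epsilon^3)(1+|g|^2).$$

Now $H_u-gg^\dagger+C=(1-|g|^2)uu^\dagger+C-I/K$. By (4), the first term in the bracket has $\pi_j$-mean at most $2\kappa(1+B^2)/K$. To obtain (17), it remains to prove

$$\int F\,d\pi_j\ge-O\big((1+D_j)/K\big).\tag{19}$$

Gaussian integration gives $\int F\,d\nu_j=0$. Talagrand's inequality [15] states that the squared Wasserstein distance to a standard real Gaussian is at most twice the relative entropy. It provides a coupling of $g\sim\pi_j$ and $g'\sim\nu_j$ such that $\delta=g-g'$ satisfies

$$\mathbb E|\delta|^2\le BD_j/K .$$

Define the Hermitian matrix $W=\mathbb E_0[\chi_{g'}Y-YCY]$. From $\chi_g^2\ge\chi_{g'}^2+2\chi_{g'}(\chi_g-\chi_{g'})$ we get

$$F(g)-F(g')\ge4\operatorname{Re}\,\delta^\dagger Wg'+2\,\delta^\dagger W\delta .\tag{20}$$

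Consider the quadratic term first. By (4), $\|W\|\le\kappa(|g'|^2+2B)$. Also

$$|g'|^2\le B+1+(|g'|^2-\operatorname{tr}C)^2 .$$

We have $\mathbb E(|g'|^2-\operatorname{tr}C)^4=O(K^{-2})$. Moreover $\mathbb E|\delta|^4=O(1)$, because $|g|$ keeps its prior law. Cauchy–Schwarz gives $\mathbb E|\delta^\dagger W\delta|=O((1+D_j)/K)$.

For the linear term, write $g'=C^{1/2}z$ with $z\sim\mathcal{CN}(0,I)$. Then

$$(Wg')_i=\sum_{k,l,r}\Theta_{iklr}\big(\bar z_kz_lz_r-\mathbf 1_{k=l}\,z_r-\mathbf 1_{k=r}\,z_l\big),$$

where

$$\Theta_{iklr}=\mathbb E_0\big[(C^{1/2}YC^{1/2})_{kl}\,(YC^{1/2})_{ir}\big].$$

The terms in parentheses are Wick monomials, so $\mathbb E|Wg'|^2\le2\sum|\Theta_{iklr}|^2$. By (4), the $K^2\times K^2$ covariance matrix of the entries of $Y$ has norm at most $\kappa$. Hence

$$\mathbb E|Wg'|^2\le2\|C\|^3\kappa^2K^2\le2B^3\kappa^2/K .$$

Cauchy–Schwarz bounds the mean of the linear term in (20) by $O(\sqrt{D_j}/K)$. This proves (19), and hence (17).

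*Step 2: consequences.* By (17), the process $(1+c_4h)^{-j}(1+D_{j\wedge J})$ is a nonnegative $P_1$-supermartingale. So $\max_{j\le J}D_j$ is bounded in $P_1$-probability.

Summing (17) shows that the relative entropy of $P_1$ with respect to $P_0$ on $\mathcal F_J$, which equals $\mathbb E_1\sum_{j<J}I_j$, is $O(1)$. By data processing, every event $\mathcal A\in\mathcal F_J$ satisfies

$$P_1(\mathcal A)\le\frac{O(1)}{\ln(1/P_0(\mathcal A))}.$$

Thus $P_1(J=m)\to1$, and the hypotheses on $\mathcal V$ also hold in $P_1$-probability. We may discard the record after $J$, since this changes all error probabilities by $o(1)$.

Let $\Sigma_j=\int uu^\dagger d\pi_j=\int gg^\dagger d\pi_j$. For Hermitian $Z$ with $\|Z\|_F=1$, diagonalization gives

$$\ln\int\exp\Big(\frac{K}{2B}\big(g^\dagger Zg-\operatorname{tr}C_jZ\big)\Big)d\nu_j\le\frac14 .$$

The variational formula for relative entropy then yields

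$$\|\Sigma_j-C_j\|_F\le\frac{2B}{K}\Big(D_j+\frac14\Big).$$

Put $\eta_j=\mathbb E_0(\bar L-1)^2$. By (3), $\bar L-1$ equals $\epsilon\operatorname{tr}((\Sigma_j-I/K)Y)$ up to a second-order term. The triangle inequality and (4) give

$$\Big|\Big(\sum_{j<J}\eta_j\Big)^{1/2}-\mathcal V^{1/2}\Big|\le\sqrt{\kappa\lambda K}\,\max_{j<J}\|\Sigma_j-C_j\|_F+O_K(\epsilon).$$

The right side tends to zero in $P_1$-probability.

*Step 3: the limiting test.* The log-likelihood ratio $\Lambda$ is the sum of the terms $\ln\bar L$. Under $P_1$, such a term has conditional mean $\eta_j/2$, variance $\eta_j$ and third absolute moment zero, each up to $O_K(\epsilon^3)$.

If $\mathcal V\to v$, the conditional variances sum to $v$ in probability, and the third moments sum to $o(1)$. The martingale central limit theorem [16, Corollary 3.1] then gives $\Lambda\Rightarrow N(v/2,v)$.

If we only know $\mathcal V\le v+o(1)$, we give the receiver $m$ further independent normal observations of variance one. Their mean is zero under $P_0$ and $((v-\sum_j\eta_j)_+/m)^{1/2}$ under $P_1$. This cannot lower the optimal power, and it restores the same limit.

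Finally, for every test $0\le f\le1$ and every real $x$,

$$\mathbb E_1f\le e^{x}\,\mathbb E_0f+\mathbb E_1\big(1-e^{x-\Lambda}\big)_+ ,$$

with equality for $f=\mathbf 1\{\Lambda>x\}$. The last term converges to its value for the pair $N(0,1)$, $N(\sqrt v,1)$. So does $P_0(\Lambda>x)=\mathbb E_1[e^{-\Lambda}\mathbf 1\{\Lambda>x\}]$. The optimal power therefore tends to $\Pi(v)$. ∎

## V. Conclusion

For weak correlations on a large array with unknown wavefront, the factor $\kappa=1+1/E$ enters the optimal power in two ways. Without quantum memory it multiplies the squared distance between the hypotheses and leaves the detection threshold unchanged. With a long memory it multiplies the number of snapshots. The passage from one behavior to the other needs blocks whose length is proportional to the array size.

Several questions remain open. For $0<\tau<\infty$ we have located the threshold only up to absolute constants. Our order of limits does not cover fixed $\theta$, and in particular not the fully correlated state of [1]. The block model excludes a small quantum memory that persists through the whole observation. Finally, our optimal receiver for $T=1$ uses a weak nondemolition measurement, and we do not know whether linear optics can replace it.
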